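# A short proof of the multivariate normal approximation for the Dirichlet density and an application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet (2022) expanded, to second order, the logarithm of the quotient of a Dirichlet density by its moment-matched normal density. We give a simpler proof of that expansion. Along any segment starting at the mean, the derivative of the log-ratio collapses by a difference of squares. The resulting exact formula gives every non-constant coefficient from two terms of a geometric series. The remainder is explicit and is controlled on the whole open simplex, for all parameter values. The same formula gives a non-asymptotic total variation bound without any tail estimate.

**Keywords:** Dirichlet distribution; local limit theorem; normal approximation; total variation

## 1 Introduction

Fix $d\in\mathbb N$ and $(\boldsymbol\alpha,\beta)\in(0,\infty)^{d+1}$, and let $\mathcal S_d:=\{\boldsymbol x\in[0,1]^d:\|\boldsymbol x\|_1\le 1\}$. Each $\boldsymbol x\in\mathcal S_d$ is given the extra coordinate $x_{d+1}:=1-\|\boldsymbol x\|_1$. For $N\in\mathbb N$, put

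$$
n:=N(\|\boldsymbol\alpha\|_1+\beta),\qquad \varepsilon:=\frac1n,\qquad \boldsymbol r:=\frac{\boldsymbol\alpha}{\|\boldsymbol\alpha\|_1+\beta}\in\mathcal S_d .
$$

In this notation, the $\mathrm{Dirichlet}(N\boldsymbol\alpha,N\beta)$ distribution has density

$$
K(\boldsymbol x):=\Gamma(n)\prod_{i=1}^{d+1}\frac{x_i^{\,nr_i-1}}{\Gamma(nr_i)},\qquad \boldsymbol x\in\mathrm{Int}(\mathcal S_d). \tag{1}
$$

Its mean is $\boldsymbol r$ and its covariance matrix is $\Sigma/(n+1)$, where $\Sigma:=\mathrm{diag}(\boldsymbol r)-\boldsymbol r\boldsymbol r^\top=\mathrm{diag}(\boldsymbol r)(I-\boldsymbol 1\boldsymbol r^\top)$. The matrix $\boldsymbol 1\boldsymbol r^\top$ has rank one and trace $1-r_{d+1}$, so $I-\boldsymbol 1\boldsymbol r^\top$ has determinant $r_{d+1}$ and inverse $I+\boldsymbol 1\boldsymbol r^\top/r_{d+1}$. This gives the standard formulas

$$
\det\Sigma=\prod_{i=1}^{d+1}r_i,\qquad \Sigma^{-1}=\mathrm{diag}(\boldsymbol r)^{-1}+\frac{\boldsymbol 1\boldsymbol 1^\top}{r_{d+1}}
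$$

(cf. Tanabe & Sagae, 1992). The normal density whose first two moments agree with those of (1) is therefore

$$
G(\boldsymbol x):=\Big(\frac{n+1}{2\pi}\Big)^{d/2}\prod_{i=1}^{d+1}r_i^{-1/2}\exp\Big(-\frac{\delta_i^2}{2r_i}\Big),\qquad\text{where }\ \delta_i:=\sqrt{n+1}\,(x_i-r_i). \tag{2}
$$

Our main purpose is to simplify the proof of the expansion of $\log(K/G)$ in Theorem 1 of Ouimet (2022). This is done in Section 2. Section 3 then uses the same identity to recover the total variation bound of that paper.

The original proof is the only one we know of. After applying Stirling's series, it expands each $\log(x_i/r_i)$ to fourth order and eliminates the last coordinate, which produces sums over as many as four indices. These are gathered into a matrix perturbation of $\Sigma^{-1}$, expanded again in $\varepsilon$, and recombined into single sums. We keep Stirling's formula only to evaluate $K(\boldsymbol r)$, a quotient of gamma functions. The other steps are replaced by the exact identity (6), in which the large terms of $\log K$ and $\log G$ have cancelled before anything is approximated.

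The ingredients have precedents. Henzi and Dümbgen (2023, Sections 4 and 5) differentiate the log-ratio of a beta density to a normal density in order to obtain tail inequalities and to locate its maximum. Loader (2002) writes binomial probabilities exactly in terms of the remainder in Stirling's formula, as we do for $K(\boldsymbol r)$. Local expansions that treat the $d+1$ coordinates symmetrically appear, for the multinomial distribution, in Siotani and Fujikoshi (1984); see also Ouimet (2021) and Elezović (2026).

**Remark 1.** From now on, $i$ ranges over $\{1,\dots,d+1\}$ in all sums, products and extrema. Subscripts on $\mathcal O(\cdot)$ list the parameters on which the implied constant may depend. For $\boldsymbol x\in\mathrm{Int}(\mathcal S_d)$, we write

$$
L(\boldsymbol x):=\log\frac{K(\boldsymbol x)}{G(\boldsymbol x)},\qquad \boldsymbol\delta_{\boldsymbol x}:=(\delta_1,\dots,\delta_d),\qquad M_{\boldsymbol x}:=\max_i\frac{r_i}{x_i}\ge 1 .
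$$

## 2 Main result

Equations (3) and (5) below together form Theorem 1 of Ouimet (2022). The global bound (4) is a by-product of our proof.

**Theorem 1.** *For every $N\in\mathbb N$ and every $\boldsymbol x\in\mathrm{Int}(\mathcal S_d)$,*

$$
\begin{aligned}
L(\boldsymbol x)={}&\varepsilon^{1/2}\sum_i\Big(\frac{\delta_i^3}{3r_i^2}-\frac{\delta_i}{r_i}\Big)+\varepsilon\sum_i\Big(\frac{(1+r_i)\,\delta_i^2}{2r_i^2}-\frac{\delta_i^4}{4r_i^3}\Big)\\
&+\varepsilon\Big\{-\frac d2+\frac1{12}\Big(1-\sum_i r_i^{-1}\Big)\Big\}+R(\boldsymbol x),
\end{aligned} \tag{3}
$$

*where*

$$
|R(\boldsymbol x)|\le 2M_{\boldsymbol x}\,\varepsilon^{3/2}\sum_i\Big(1+\frac{|\delta_i|}{r_i}\Big)^5+\varepsilon^2\sum_i r_i^{-2}. \tag{4}
$$

*In particular, if $\eta\in(0,1)$ and $B_\eta:=\{\boldsymbol x\in\mathcal S_d:\max_i|\delta_i|\le\eta N^{1/6}\}$, then as $N\to\infty$,*

$$
R(\boldsymbol x)=\mathcal O_{\boldsymbol\alpha,\beta}\Big(\frac{(1+\|\boldsymbol\delta_{\boldsymbol x}\|_1)^5}{N^{3/2}}\Big)\qquad\text{uniformly on }B_\eta. \tag{5}
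$$

*Proof of Theorem 1.* Let $h:=(n+1)^{-1/2}$, $z_i:=\delta_i/r_i$ and $u_i:=hz_i=x_i/r_i-1$. For $t\in[0,1]$, the point $\boldsymbol r+t(\boldsymbol x-\boldsymbol r)$ has coordinates $r_i(1+tu_i)$, and $1+tu_i\ge 1/M_{\boldsymbol x}$. By (1) and (2),

$$
\frac{\mathrm d}{\mathrm dt}L\big(\boldsymbol r+t(\boldsymbol x-\boldsymbol r)\big)=\sum_i u_i\Big\{\frac{nr_i-1}{1+tu_i}+(n+1)\,r_i\cdot tu_i\Big\}.
$$

Since $\sum_i r_iu_i=0$, the sum does not change if the last factor $tu_i$ is replaced by $tu_i-1=(t^2u_i^2-1)/(1+tu_i)$. The braces then contain a single fraction, with numerator

$$
nr_i-1+(n+1)\,r_i\,(t^2u_i^2-1)=r_iz_i^2t^2-1-r_i .
$$

Integrating over $t$ gives the exact identity

$$
\boxed{\;L(\boldsymbol x)=L(\boldsymbol r)+\sum_i\int_0^1\big(r_iz_i^2t^2-1-r_i\big)\,\frac{u_i}{1+tu_i}\,\mathrm dt.\;} \tag{6}
$$

The fraction in (6) is

$$
\frac{u_i}{1+tu_i}=hz_i-th^2z_i^2+\frac{t^2h^3z_i^3}{1+tu_i}.
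$$

Because $h^2=\varepsilon/(1+\varepsilon)$, both $\varepsilon^{1/2}-h$ and $\varepsilon-h^2$ lie in $[0,\varepsilon^{3/2}]$. Hence the fraction differs from $\varepsilon^{1/2}z_i-\varepsilon tz_i^2$ by at most $M_{\boldsymbol x}\varepsilon^{3/2}(1+|z_i|)^3$. The polynomial multiplying it is at most $2(1+|z_i|)^2$ in absolute value. So, up to an error of at most $2M_{\boldsymbol x}\varepsilon^{3/2}(1+|z_i|)^5$, the $i$th integral equals

$$
\int_0^1\big(r_iz_i^2t^2-1-r_i\big)\big(\varepsilon^{1/2}z_i-\varepsilon tz_i^2\big)\,\mathrm dt
=\varepsilon^{1/2}\Big(\frac{r_iz_i^3}{3}-(1+r_i)z_i\Big)+\varepsilon\Big(\frac{(1+r_i)z_i^2}{2}-\frac{r_iz_i^4}{4}\Big).
$$

Summing over $i$ and using $\sum_i r_iz_i=0$ yields the first line of (3) and the first term of (4).

It remains to evaluate $L(\boldsymbol r)$. Define $\mu$ by $\Gamma(y)=\sqrt{2\pi/y}\,(y/e)^y\,e^{\mu(y)}$. Substituting this in (1) and dividing by (2), we find

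$$
L(\boldsymbol r)=\mu(n)-\sum_i\mu(nr_i)-\frac d2\log(1+\varepsilon). \tag{7}
$$

Stirling's formula gives $|\mu(y)-1/(12y)|\le 1/(12y^2)$ (see Appendix A), and $|\log(1+\varepsilon)-\varepsilon|\le\varepsilon^2/2$. Thus (7) equals the constant term in (3), up to an error of at most

$$
\frac{\varepsilon^2}{12}\Big(1+3d+\sum_i r_i^{-2}\Big)\le\varepsilon^2\sum_i r_i^{-2}.
$$

This proves (3) and (4).

Finally, on $B_\eta$ we have $|x_i-r_i|\le\varepsilon^{1/2}N^{1/6}\to0$. Once $N$ exceeds a threshold depending only on $(\boldsymbol\alpha,\beta)$, every $\boldsymbol x\in B_\eta$ is therefore an interior point with $M_{\boldsymbol x}\le 2$. Also, $|\delta_i|\le\|\boldsymbol\delta_{\boldsymbol x}\|_1$ for every $i$, including $i=d+1$, because $\sum_i\delta_i=0$. So (4) implies (5). $\square$

## 3 Application to the total variation distance

Since (6) holds on the whole open simplex, it can be integrated without separating the bulk from the tails.

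**Theorem 2.** *Let $\mathbb P$ and $\mathbb Q$ be the probability measures on $\mathbb R^d$ with densities $K$ and $G$. For every $N\in\mathbb N$,*

$$
\sup_{A\ \mathrm{Borel}}|\mathbb P(A)-\mathbb Q(A)|\le\Big(2\varepsilon\sum_i r_i^{-1}\Big)^{1/2}. \tag{8}
$$

As $\sum_i r_i^{-1}\le(d+1)^2\max_i r_i/\min_i r_i$, this contains Theorem 2 of Ouimet (2022), whose proof already involves the sum $\sum_i r_i^{-1}$. Related bounds for the Laplace approximation of a Dirichlet posterior, which is centered at the mode, are given by Katsevich (2023).

*Proof of Theorem 2.* We may assume that $nr_i\ge2$ for all $i$, since otherwise the right-hand side of (8) exceeds $1$. The function $\mu$ is positive and decreasing (Appendix A), so (7) gives $L(\boldsymbol r)\le0$. The fraction in (6) is nonincreasing in $t$, so it is at most $u_i$ and at least $u_i/(1+u_i)=1-r_i/x_i$. Therefore

$$
L(\boldsymbol x)\le\sum_i\Big\{\frac{(n+1)(x_i-r_i)^3}{3r_i^2}+(1+r_i)\Big(\frac{r_i}{x_i}-1\Big)\Big\}.
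$$

If $\boldsymbol X\sim\mathbb P$, then $X_i\sim\mathrm{Beta}(nr_i,n-nr_i)$, and the standard beta moments give

$$
\mathbb E\big[(X_i-r_i)^3\big]=\frac{2r_i(1-r_i)(1-2r_i)}{(n+1)(n+2)},\qquad \mathbb E\Big[\frac{r_i}{X_i}-1\Big]=\frac{1-r_i}{nr_i-1}.
$$

The Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ thus satisfies

$$
\mathbb E[L(\boldsymbol X)]\le\sum_i\Big\{\frac{2}{3nr_i}+\frac{1}{nr_i-1}\Big\}\le\frac83\,\varepsilon\sum_i r_i^{-1}.
$$

By Pinsker's inequality (Tsybakov, 2009, Lemma 2.5), the left-hand side of (8) is at most $(\mathbb E[L(\boldsymbol X)]/2)^{1/2}$, and the claim follows. $\square$

## Appendix A The remainder in Stirling's formula

The lemma below is classical, and its proof is a variant of the telescoping argument in Robbins (1955). We include it to show that Theorem 1 needs only the leading-order Stirling formula, namely $\mu(y)\to0$ as $y\to\infty$ (see Jameson, 2015).

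**Lemma 1.** *The function $\mu$ is positive and decreasing on $(0,\infty)$, and $|\mu(y)-1/(12y)|\le1/(12y^2)$ for all $y>0$.*

*Proof of Lemma 1.* The relation $\Gamma(y+1)=y\,\Gamma(y)$ and an integration by parts give

$$
\mu(y)-\mu(y+1)=\Big(y+\frac12\Big)\log\Big(1+\frac1y\Big)-1=\int_0^1\frac{\frac12-t}{y+t}\,\mathrm dt=\int_0^1\frac{t(1-t)}{2(y+t)^2}\,\mathrm dt .
$$

Since $\mu$ vanishes at infinity, telescoping yields

$$
\mu(y)=\sum_{k\ge0}\int_0^1\frac{t(1-t)}{2(y+k+t)^2}\,\mathrm dt,
$$

which is positive and decreasing in $y$. As $\int_0^1t(1-t)\,\mathrm dt=1/6$, the number $12\mu(y)$ lies between $\sum_{k\ge1}(y+k)^{-2}$ and $\sum_{k\ge0}(y+k)^{-2}$. So does $1/y=\int_y^\infty s^{-2}\,\mathrm ds$, and the two sums differ by $y^{-2}$. $\square$
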